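\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\cavg}{\mu_{\mathrm{avg}}}
\newcommand{\cpeak}{\mu_{\mathrm{peak}}}

\title{Safe Scheduling for Linear-Rate Multi-Mode Systems by a Single Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
A linear-rate multi-mode system switches between finitely many modes, in each of which every variable follows its own stable linear differential equation. Wojtczak characterised the systems that a controller with positive minimum dwell time can keep inside a hyperrectangle, starting from an interior point, and showed that a periodic such controller can be found in polynomial time when the modes are listed explicitly. We give a simpler proof of this theorem. We rewrite its condition, including the degenerate cases, as one linear inequality for each face of the hyperrectangle, with a small parameter. Necessity then follows from an integration by parts, sufficiency follows from an integrating factor, and the algorithm solves a single linear program.
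\end{abstract}

\section{Introduction}

The heaters of a building are expensive to run all at once, because the electricity bill depends on the peak demand. It is cheaper to let them take turns, as long as no room becomes too cold or too hot in the meantime. Nghiem et al.~\cite{NBMP11} studied this scheduling problem for rooms that do not exchange heat, and gave a sufficient condition for a schedule to exist.

Wojtczak~\cite{Woj13} extended their model to \emph{linear-rate multi-mode systems} (MMS), in which the permitted joint settings, or \emph{modes}, form an arbitrary finite list. His main theorem concerns controllers with a positive minimum dwell time and starting points in the interior of a hyperrectangular safe set. It says that a safe controller exists exactly when time can be shared among the modes according to an \emph{implementable frequency vector}, and that a periodic one can then be built in polynomial time.

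The difficulty lies in a degenerate case. The drift, averaged over the modes, must not point outwards at any face of the safe set. When it is exactly zero at a face, safety depends on whether the individual drifts vanish or merely cancel. We give a proof in which the analysis of trajectories never has to single out this case.

\medskip
\noindent{\bf Related work.}
The closest work is \cite{Woj13} itself, which contains the only earlier proof known to us. There, necessity is shown by separate arguments for outward and for zero average drift, the second using a case analysis of how long a trajectory can stay near a face. Sufficiency is shown by computing the state after any number of switches and estimating the fixed point of the period map by second-order expansions. The algorithm deletes modes in a nested loop of linear programs, justified by a further lemma on critical variables.

We keep three ideas from that proof: taking a limit of the observed mode frequencies, using the dwell time to force some extra damping, and cycling quickly through the modes. For \emph{constant-rate} systems, Alur, Trivedi and Wojtczak~\cite{ATW12} had already characterised safety from interior points by one linear program, and our condition is of a similar kind. That model was studied further in \cite{AFMT13,MSW17,BOS23}. Our tools are standard; in particular, bounding a small parameter by Cramer's rule is a familiar device in linear programming~\cite{Sch86}.

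\medskip
\noindent{\bf Results.}
In Section~\ref{sec:safe} we prove the main theorem of \cite{Woj13}, that is, Theorems~1--3 of that paper, under the same assumptions and with a simpler algorithm. What is new is the use of the following condition, for some $\eps>0$ and at every face:
\[
\text{average inward drift}\ \geq\ \eps\cdot\text{average absolute drift}.
\]
A dwell time gives a value of $\eps$, a value of $\eps$ gives a safe period, and one explicit $\eps$ works whenever any does. Apart from elementary analysis and linear algebra, we use two facts. First, a nonempty polyhedron in $\Real^k$ that contains no line has a vertex, that is, a point at which $k$ linearly independent constraints are tight~\cite{Sch86}. Second, a rational linear program can be solved in polynomial time, with a rational solution of polynomial size~\cite{Kha79,Sch86}.

We add two by-products, on which the proof does not depend. Example~\ref{ex:zeno} shows that necessity fails for general non-Zeno controllers, which answers a question in \cite{Woj13}. Section~\ref{sec:optimal} shows, under the assumptions of the main theorem, how to compute and approach the infimum of a weighted sum of peak and average cost. This infimum need not be attained.

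\section{Linear Multi-Mode Systems}
\label{sec:model}

We use the model and terminology of \cite{Woj13}. Inequalities between points of $\Real^N$ are read coordinatewise. In statements about algorithms, the modes are listed explicitly and all input numbers are rationals written in binary.

\begin{definition}
An MMS $\Hh=(M,N,A,B)$ consists of a finite nonempty set $M$ of modes, a number $N\geq1$ of variables, and coefficients $a_i^m=A(m)(i)>0$ and $b_i^m=B(m)(i)\in\Real$ for $m\in M$ and $1\leq i\leq N$.
\end{definition}

A \emph{controller} is a sequence $\sigma=\langle(m_1,t_1),(m_2,t_2),\dots\rangle$ of \emph{timed actions}, with $m_k\in M$ and $t_k>0$. (Actions of length zero have no effect and are omitted.) Put $T_k=t_1+\dots+t_k$ and $T_0=0$. From a starting point $x(0)$, the controller generates the continuous trajectory that obeys
\[
\dot x_i=b_i^{m_k}-a_i^{m_k}x_i\qquad\text{on }(T_{k-1},T_k).
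\]
The controller is \emph{non-Zeno} if $T_k\to\infty$, \emph{feasible} if its \emph{minimum dwell time} $\inf_k t_k$ is positive, and \emph{periodic} if it repeats a finite list of actions. Periodic controllers are feasible, and feasible ones are non-Zeno. The \emph{safe set} is a hyperrectangle $S=\{x: l\leq x\leq u\}$ with $l<u$, and $\sigma$ is \emph{$S$-safe} if $x(t)\in S$ at all times.

\begin{definition}[Safe Controllability]
Given $\Hh$, $S$ and a starting point with $l<x(0)<u$, determine whether some feasible controller is $S$-safe.
\end{definition}

\begin{example}
\label{ex:cancel}
Let $N=1$, $S=[0,1]$ and all $a_1^m=1$. A single mode with $b_1^m=0$ has zero drift at the face $x=0$, and it is safe. Two modes \emph{on} and \emph{off} with $b_1^{\mathrm{on}}=1$ and $b_1^{\mathrm{off}}=-1$, used alternately for time $\tau$ each, also have zero average drift there. However, the state at the end of the off phases converges to $-\tanh(\tau/2)<0$, so no $\tau$ is safe. What distinguishes the two situations is the average \emph{absolute} drift.
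\end{example}

\section{Safe Schedulability}
\label{sec:safe}

Fix $\Hh$ and $S$. A \emph{frequency vector} is a vector $f\in\Real_{\geq0}^M$ whose entries sum to $1$. Its \emph{support} is the set of modes with $f(m)>0$. Let $F_i(f,y)=\sum_m f(m)(b_i^m-a_i^my)$.

\begin{definition}[\cite{Woj13}]
\label{def:impl}
A frequency vector $f$ is \emph{good} if $F_i(f,l_i)\geq0\geq F_i(f,u_i)$ for all $i$. It is \emph{implementable} if, in addition, whenever $F_i(f,y)=0$ with $y\in\{l_i,u_i\}$, all modes in its support satisfy $b_i^m/a_i^m=y$.
\end{definition}

We treat the $2N$ faces of $S$ alike, by recording the signed distance $z_j$ to each face and the inward drift $c_j^m$ on it. For $1\leq i\leq N$ put $a_{N+i}^m=a_i^m$ and
\[
z_i=x_i-l_i,\qquad c_i^m=b_i^m-a_i^ml_i,\qquad
z_{N+i}=u_i-x_i,\qquad c_{N+i}^m=a_i^mu_i-b_i^m.
\]
A state is safe iff all $z_j\geq0$, and in mode $m$ we have
\begin{equation}
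\label{eq:ode}
\dot z_j+a_j^mz_j=c_j^m .
\end{equation}
Let $\amin$ and $\amax$ be the least and greatest of the $a_j^m$, and let $\cmax=\max_{j,m}|c_j^m|$. We have $\cmax>0$, since $c_i^m+c_{N+i}^m=a_i^m(u_i-l_i)>0$. Define
\[
C_j(f)=\sum_m f(m)\,c_j^m,\qquad D_j(f)=\sum_m f(m)\,|c_j^m|,
\]
and say that $f$ has \emph{margin} $\eps$ if
\begin{equation}
\label{eq:margin}
C_j(f)\geq\eps D_j(f)\qquad\text{for } j=1,\dots,2N.
\end{equation}
Since $C_i(f)=F_i(f,l_i)$ and $C_{N+i}(f)=-F_i(f,u_i)$, Definition~\ref{def:impl} says that $f$ is implementable iff, for each $j$, either $C_j(f)>0$ or $C_j(f)=D_j(f)=0$. There are finitely many $j$, so
\begin{center}
\emph{a frequency vector is implementable iff it has some margin $\eps\in(0,1]$.}
\end{center}

For a controller $\sigma$, let $f_k(m)$ be the fraction of $[0,T_k]$ that it spends in mode $m$.

\begin{theorem}
\label{thm:nec}
If a feasible controller is $S$-safe from some point of $S$, then an implementable frequency vector exists. More precisely, if the minimum dwell time is $\delta>0$, then every limit point of $(f_k)$ has margin $\eps=\amin\delta/(2\amin\delta+4)$.
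\end{theorem}

\begin{proof}
Fix $j$ and consider one timed action $(m,t)$, with time measured from its beginning. Write $z,a,c$ for $z_j,a_j^m,c_j^m$. We multiply (\ref{eq:ode}) by the tent function $\varphi(r)=\min(r,t-r)$, which vanishes at $0$ and $t$, and integrate by parts. As $z\geq0$, this gives
\[
\frac{|c|\,t^2}{4}
=\left|\int_0^t\varphi\,(\dot z+az)\right|
=\left|\int_0^t(a\varphi-\dot\varphi)\,z\right|
\leq\Big(\frac{at}{2}+1\Big)\int_0^t z .
\]
Hence $a\int_0^tz\geq\frac{at}{2at+4}\,|c|\,t\geq\eps|c|\,t$, because $at\geq\amin\delta$. It follows that
\[
z(t)-z(0)=ct-a\int_0^tz\ \leq\ t\,(c-\eps|c|).
\]
Returning to global time and summing over the first $k$ actions, we obtain
\[
-z_j(0)\ \leq\ z_j(T_k)-z_j(0)\ \leq\ T_k\big(C_j(f_k)-\eps D_j(f_k)\big).
\]
Dividing by $T_k\to\infty$ shows that every limit point of $(f_k)$ satisfies (\ref{eq:margin}). A limit point exists because the set of frequency vectors is compact.
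\qed
\end{proof}

For a frequency vector $f$ and $s>0$, let $\sigma_{f,s}$ be the periodic controller that cycles through the support of $f$ in any fixed order and stays in mode $m$ for time $sf(m)$. It spends exactly $sf(m)$ in mode $m$ during \emph{every} time interval of length $s$.

\begin{theorem}
\label{thm:suf}
If an implementable frequency vector exists, then every interior point of $S$ has a periodic $S$-safe controller. More precisely, if $f$ has margin $\eps\in(0,1]$ and $d=\min_jz_j(0)>0$, then $\sigma_{f,s}$ is $S$-safe for
\begin{equation}
\label{eq:period}
s=\min\Big(\frac{\eps}{2\amax},\ \frac{d}{2\cmax}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Fix $j$. Let $a(r)$ and $c(r)$ be the values of $a_j^m$ and $c_j^m$ for the mode in use at time $r$, and put $w(t)=\exp\int_0^ta$. By (\ref{eq:ode}), for every $T\geq0$,
\begin{equation}
\label{eq:factor}
w(T)\,z_j(T)=z_j(0)+\int_0^Twc .
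\end{equation}
For $r\in[t,t+s]$ we have $1\leq w(r)/w(t)\leq e^{\eps/2}\leq1+\eps$. Therefore
\[
\int_t^{t+s}wc\ \geq\ w(t)\int_t^{t+s}(c-\eps|c|)
\ =\ w(t)\,s\,\big(C_j(f)-\eps D_j(f)\big)\ \geq\ 0 .
\]
Split $[0,T]$ into an initial interval of length less than $s$, followed by intervals of length $s$. On the initial interval $w\leq1+\eps\leq2$, so it contributes at least $-2\cmax s\geq-d$ to the integral in (\ref{eq:factor}). The other intervals contribute nonnegative amounts. Thus $w(T)z_j(T)\geq z_j(0)-d\geq0$.
\qed
\end{proof}

For fixed $\eps$, condition (\ref{eq:margin}) is linear in $f$, so it only remains to choose $\eps$ in advance. For rational data, let $q$ be the product of the denominators of all the $c_j^m$, and put
\[
n=|M|,\qquad H=q\,\cmax,\qquad \eps_0=\frac{1}{(n+1)!\,H^n}.
\]
Note that $H$ is a positive integer.

\begin{algorithm}[ht]
\caption{Safe controllability by one linear program.}
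\label{alg:safe}
\KwIn{An MMS $\Hh$ and points $l<x(0)<u$, all with rational data.}
\KwOut{A periodic $S$-safe controller, or NO.}
Look for $f\geq0$ with $\sum_mf(m)=1$ and $C_j(f)\geq\eps_0D_j(f)$ for $j=1,\dots,2N$\;
If there is none, return NO\;
Otherwise return $\sigma_{f,s}$, with $s$ given by (\ref{eq:period}) for $\eps=\eps_0$\;
\end{algorithm}

\begin{theorem}
\label{thm:alg}
Algorithm~\ref{alg:safe} runs in polynomial time. If some feasible controller is $S$-safe from the interior point $x(0)$, it returns a periodic one whose delays are rationals of polynomial size. Otherwise it returns NO.
\end{theorem}

\begin{proof}
We begin by showing that $\eps_0$ is small enough.

\begin{lemma}
\label{lem:eps}
For every implementable $f$, some frequency vector with the same support has margin $\eps_0$.
\end{lemma}

To prove the lemma, let $R$ be the support of $f$, let $k=|R|$, and let $J=\{j:C_j(f)>0\}$. We regard vectors in $\Real^R$ as zero outside $R$. The polyhedron
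\[
\{g\in\Real^R:\ g(m)\geq1\text{ for }m\in R,\quad qC_j(g)\geq1\text{ for }j\in J\}
\]
contains a large multiple of $f$ and contains no line, so it has a vertex $g$. This vertex solves a nonsingular $k\times k$ system whose coefficients are integers of absolute value at most $H$ and whose right-hand sides are $1$. By Cramer's rule, $g(m)\leq k!\,H^{k-1}$ for all $m\in R$. For $j\in J$ we get
\[
\eps_0\,qD_j(g)\ \leq\ \eps_0\cdot k\cdot k!\,H^k\ \leq\ 1\ \leq\ qC_j(g).
\]
For $j\notin J$ we have $D_j(f)=0$, so $c_j^m=0$ on $R$ and $C_j(g)=D_j(g)=0$. Dividing $g$ by the sum of its entries proves the lemma.

Now, if a feasible $S$-safe controller exists, then Theorem~\ref{thm:nec} and Lemma~\ref{lem:eps} show that the linear program has a solution. If the program has a solution, then the controller returned is $S$-safe by Theorem~\ref{thm:suf}. Finally, $H$ and hence $\eps_0$ have polynomially many bits. The program is therefore built and solved in polynomial time, and $f$, $s$ and the delays $sf(m)$ have polynomial size.
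\qed
\end{proof}

This completes the proof of the main theorem. The linear program does not involve $x(0)$, so all interior starting points give the same answer. The value $\eps_0$ is a worst-case bound and leads to a very short period; Theorem~\ref{thm:suf} may equally be applied with any larger margin in $(0,1]$ for which (\ref{eq:margin}) is solvable.

The conclusions of \cite{Woj13} ask whether an implementable vector must also exist when the safe controller is only non-Zeno. The answer is no.

\begin{example}
\label{ex:zeno}
Let $S=[0,2]^2$, let all $a_i^m=1$, and take two modes with $B(m_+)=(1,-1)$ and $B(m_-)=(-1,1)$. Adding (\ref{eq:margin}) for $j=1,2$ gives $0\geq2\eps$, so no frequency vector is implementable.

From $(1,1)$, every trajectory has the form $(e^{-t}+y,\,e^{-t}-y)$, where $y(0)=0$ and $\dot y=\pm1-y$ in mode $m_\pm$. We control it in rounds. In a round that starts at time $T$ with $y=0$, use $m_+$ for time $\tau=e^{-T}/3$, and then use $m_-$ until $y=0$ again, which takes at most $\tau$. Throughout the round $0\leq y\leq\tau\leq e^{-T-2\tau}\leq e^{-t}$, so the state is safe. The round lasts at least $e^{-T}/3$, so the starting times cannot stay bounded, and the controller is non-Zeno.
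\end{example}

\section{Optimal Schedulability}
\label{sec:optimal}

Suppose now, as in \cite{Woj13}, that mode $m$ costs $\pi(m)\geq0$ per time unit. The \emph{average cost} of a controller is $\limsup_k\pi\cdot f_k$, and its \emph{peak cost} is the largest cost of a mode that it uses. Its \emph{weighted cost} is the sum of these two with given weights $\cavg,\cpeak\geq0$.

\begin{example}
In the two-mode system of Example~\ref{ex:cancel}, let $\pi(\mathrm{on})=1$ and $\pi(\mathrm{off})=0$. A frequency vector is implementable iff $f(\mathrm{on})>1/2$. By Theorem~\ref{thm:nec}, every feasible safe controller has average cost greater than $1/2$. By Theorem~\ref{thm:suf}, the infimum from any interior point is $1/2$.
\end{example}

The assertion in \cite{Woj13} that an optimal periodic controller exists whenever a safe one does therefore needs a qualification. The following version holds.

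\begin{corollary}
Suppose that some feasible controller is $S$-safe from a given interior point, and let $v$ be the infimum of the weighted costs of such controllers. Given a rational $\eta>0$, one can compute in polynomial time both $v$ and a periodic $S$-safe controller of weighted cost at most $v+\eta$.
\end{corollary}

\begin{proof}
For $p\in\pi(M)$, let $P_p$ be the set of implementable vectors supported on modes of cost at most $p$. By Lemma~\ref{lem:eps}, one linear program tests whether $P_p$ is empty, and we discard such $p$. For the others let $v_p=\inf_{f\in P_p}\pi\cdot f$. By Theorem~\ref{thm:nec}, a feasible safe controller with peak cost $p$ has average cost at least $v_p$. By Theorem~\ref{thm:suf}, each $f\in P_p$ gives a periodic safe controller with average cost $\pi\cdot f$ and peak cost at most $p$. Hence $v=\min_p(\cavg v_p+\cpeak p)$.

Fix $p$. For each mode $m$, maximise $f(m)$ over the vectors in $P_p$ with margin $\eps_0$, and let $h$ be the mean of the solutions of these linear programs. Then $h\in P_p$, and by Lemma~\ref{lem:eps} its support $R$ contains the support of every member of $P_p$. One more linear program finds a good vector $g$ supported within $R$ that minimises $\pi\cdot g$, so $\pi\cdot g\leq v_p$. For each $j$, either $C_j(h)>0$ or $c_j^m=0$ on $R$. Consequently $(1-\theta)g+\theta h\in P_p$ for all $\theta\in(0,1]$, and letting $\theta\to0$ gives $v_p=\pi\cdot g$.

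Take the best $p$ and $\theta=\eta/(\eta+\cavg\max_m\pi(m))$. The vector $f=(1-\theta)g+\theta h$ has polynomial size, and so does its margin $\min\{C_j(f)/D_j(f):D_j(f)>0\}\in(0,1]$. Theorem~\ref{thm:suf} turns it into the required controller.
\qed
\end{proof}

\section{Conclusions}

We have reproved Wojtczak's characterisation of safe controllability, for feasible controllers and interior starting points, together with its polynomial-time bound. Once implementability is written in the form (\ref{eq:margin}), each direction needs one estimate that is valid for all faces and modes, and the algorithm needs one linear program. Deciding safety from a boundary point, or with a prescribed minimum dwell time, is not addressed here.

\begin{thebibliography}{8}

\bibitem{AFMT13}
R.~Alur, V.~Forejt, S.~Moarref, and A.~Trivedi.
Safe schedulability of bounded-rate multi-mode systems.
In \emph{Proc.\ HSCC}, pages 243--252, 2013.

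\bibitem{ATW12}
R.~Alur, A.~Trivedi, and D.~Wojtczak.
Optimal scheduling for constant-rate multi-mode systems.
In \emph{Proc.\ HSCC}, 2012.

\bibitem{BOS23}
M.~Blondin, P.~Offtermatt, and A.~Sansfa\c{c}on-Buchanan.
Verifying linear temporal specifications of constant-rate multi-mode systems.
arXiv:2304.13816, 2023.

\bibitem{Kha79}
L.~G. Khachiyan.
A polynomial algorithm in linear programming.
\emph{Soviet Mathematics Doklady}, 20:191--194, 1979.

\bibitem{MSW17}
M.~A.~A. Mousa, S.~Schewe, and D.~Wojtczak.
Optimal control for multi-mode systems with discrete costs.
In \emph{Proc.\ FORMATS}, 2017. arXiv:1706.09886.

\bibitem{NBMP11}
T.~X. Nghiem, M.~Behl, R.~Mangharam, and G.~J. Pappas.
Green scheduling of control systems for peak demand reduction.
In \emph{Proc.\ IEEE CDC}, 2011.

\bibitem{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{Woj13}
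D.~Wojtczak.
Optimal scheduling for linear-rate multi-mode systems.
arXiv:1302.4406, 2013.

\end{thebibliography}
\end{document}
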